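# On the Risk of the Adaptive Group Lasso: Consistent Selection without Losing to Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the adaptive group lasso can have smaller prediction risk than least squares at every coefficient vector when the groups are correlated, and whether it can do so while selecting the right groups. For the usual adaptive weights and any design of full rank, we give a necessary and sufficient condition for a dominating tuning to exist. For large groups we show that exact dominance and the oracle property hold together, which is impossible in fixed dimension, provided that the exponent of the weights is large enough. Over designs with orthonormal groups and smallest eigenvalue at least $C_{\min}$, the critical exponent is $1/(eC_{\min})$, with an additive error of at most one when $C_{\min}\le 1/242$.

**AMS subject classifications:** Primary 62J07; secondary 62C20, 62F12.

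**Keywords and phrases:** Adaptive Group Lasso, James–Stein Estimator, Minimaxity, Oracle Property, Unbalanced ANOVA.

## 1. Introduction

The group lasso of Yuan and Lin (2006) keeps or discards whole blocks of regression coefficients. Its adaptive version, modeled on Zou (2006), divides the penalty of each block by a power $\gamma$ of the norm of its least squares estimate. Nardi and Rinaldo (2008, Theorem 3.2) proved that this estimator has the oracle property in fixed dimension for every $\gamma>0$. Related results are due to Bach (2008) and Wang and Leng (2008) and, in high dimensions, to Wei and Huang (2010). Nardi and Rinaldo concluded that one keeps the asymptotic guarantees of least squares and gains model selection. That comparison is pointwise in the parameter. In fixed dimension, consistent selection forces the maximal risk, relative to least squares, to diverge (Yang, 2005; Leeb and Pötscher, 2008).

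Stein estimation suggests that blocks may change the picture. For an orthonormal design and $\gamma=1$, the adaptive group lasso is the blockwise positive-part James–Stein estimator (see Cai, 1999; Sardy, 2012). Zhou and Hwang (2005) and Maruyama (2014) constructed other thresholding rules that dominate least squares in the orthonormal case. Such rules can be transported to a correlated design by whitening, but their zeros then no longer correspond to the original blocks. The multiple shrinkage estimators of George (1986) are minimax for arbitrary target subspaces, but they average over models and do not select one. For the group lasso and its adaptive version, unbiased risk estimates under general designs were derived by Vaiter et al. (2013) and Bernardi et al. (2025). We know of no dominance result for the adaptive group lasso with correlated blocks, nor of one that comes with consistent selection.

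Our purpose is to find out when the comparison with least squares holds in its strongest form, at every parameter value and with no remainder term. The answer is governed by $\gamma$, whose value is immaterial to the oracle property. In a double-asymptotic regime with growing blocks, the estimator can be both exactly minimax and model selection consistent, without any irrepresentable condition, once $\gamma$ exceeds a threshold close to $1/(eC_{\min})$. Below the threshold there are designs on which no tuning achieves both. The main step is a bound on the risk by a sum of terms, each involving the least squares estimate of one block only.

Section 2 describes the estimator and the example of unbalanced ANOVA. Section 3 characterizes dominance for a fixed design. Section 4 treats large blocks: dominance in Section 4.1, sparsistency in Section 4.2 and the critical exponent in Section 4.3. The theorems are proved in Section 5, using three lemmas given in the Appendix.

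## 2. The Adaptive Group-Lasso Settings

Let $X$ be an $n\times d$ matrix of rank $d$, made of blocks $X_h$, $h\in\mathcal H$, with $d_h$ columns each, and let $d_{\min}=\min_hd_h$. We observe
$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),$$
and write $\mathcal H_0=\{h:\beta^0_h\ne0\}$. The variance is known unless we say otherwise.

Norms are Euclidean or operator norms, $\preceq$ is the semidefinite order, and $\operatorname{diag}$ denotes a block-diagonal matrix. A matrix subscripted by a block, or by a set of blocks, is the corresponding principal submatrix. Put
$$M=\frac1nX^\top X,\qquad \Sigma=M^{-1},\qquad s_h=\operatorname{tr}\Sigma_h,\qquad v_h=\|\Sigma_h\|.$$

Given $\gamma>0$ and deterministic constants $c_h>0$, the adaptive group-lasso estimator $\widehat\beta$ is the unique minimizer of
$$\frac1{2n}\|Y-X\beta\|^2+\Big(\frac{\sigma}{\sqrt n}\Big)^{1+\gamma}\sum_h c_h\frac{\|\beta_h\|}{\|\widehat\beta^{\rm OLS}_h\|^{\gamma}},\tag{1}$$
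and $\widehat{\mathcal H}=\{h:\widehat\beta_h\neq0\}$. Theorem 3.2 of Nardi and Rinaldo (2008) concerns the case of equal $c_h$. The risk is
$$\mathcal R(\beta^0)=\sigma^{-2}\,\mathbb E\|X(\widehat\beta-\beta^0)\|^2 .$$
Least squares has constant risk $d$, which is the minimax value. Thus $\widehat\beta$ is *minimax* if $\mathcal R\le d$ on $\mathbb R^d$. We say that it *dominates* least squares if $\mathcal R<d$ on $\mathbb R^d$.

### 2.1. Example: Unbalanced ANOVA Models

Consider $K$ factors with $I_1,\dots,I_K\ge2$ levels, and cell counts $n_i$ between $n_{\min}\geq1$ and $n_{\max}$. The blocks are main effects and interactions. We leave the grand mean unpenalized, which adds one to both risks, and we center and orthonormalize each remaining block.

Let $f_h$ be a function on the cells that belongs to the effect $h$, and let $f=\sum_hf_h$. Under counting measure the $f_h$ are orthogonal to each other and to the constants. Hence
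$$\min_a\sum_in_i(f(i)-a)^2\ge n_{\min}\sum_h\sum_if_h(i)^2\ge\frac{n_{\min}}{n_{\max}}\sum_h\min_a\sum_in_i(f_h(i)-a)^2 .$$
So the smallest eigenvalue of $M$ is at least $n_{\min}/n_{\max}$, whatever the number of factors.

## 3. Fixed-$d$ Risk Bounds

In this section the design is arbitrary and its blocks need not be normalized. The relevant quantity is the smallest effective dimension of a block,
$$r=\min_h s_h/v_h .$$

**Theorem 3.1.**

1. *If $1\le\gamma<r-1$, then $\widehat\beta$ dominates least squares whenever $\max_hc_h$ is small enough.*
2. *If $\gamma<1$, or $\gamma>r-1$, or $\gamma=1=r-1$, then $\widehat\beta$ is not minimax for any choice of the $c_h$.*

*In particular, for $\gamma=1$ a dominating tuning exists if and only if $s_h>2v_h$ for every $h$.*

For $\gamma=1$ we can also say how large the penalty may be.

**Theorem 3.2.** *Let $\gamma=1$. If $\widehat\beta$ is minimax, then*
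$$\Sigma\preceq2\operatorname{diag}\Big(\frac{s_hI-2\Sigma_h}{c_h}\Big).\tag{2}$$
*Conversely, suppose that $r>4$ and that, for some $0<\tau\le1$,*
$$\Sigma\preceq\tau\operatorname{diag}\Big(\frac{s_h-4v_h}{c_h}\,I\Big).\tag{3}$$
*Then, for every $\beta^0$,*
$$\mathcal R(\beta^0)<d-(1-\tau)\sum_h\frac{c_h(s_h-4v_h)}{s_h+n\|\beta_h^0\|^2/\sigma^2}.\tag{4}$$

**Remarks.**

1. The inequality $s_h>2v_h$ is a blockwise form of the trace condition found by Bock (1975) for spherically symmetric shrinkage. We do not settle the boundary case $\gamma=r-1>1$.
2. The normalization of the blocks matters. Two orthonormal blocks of dimension $k$ with a single non-zero canonical correlation $\rho$ have $r=1+(k-1)(1-\rho^2)$. One nearly shared direction therefore rules out dominance. Replacing $X_h$ by $X_h\Sigma_h^{1/2}$ gives $r=d_{\min}$. With that normalization, *every* full-rank design with $d_{\min}\ge3$ admits a dominating adaptive group lasso.
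3. If $r>4$ and the $c_h$ satisfy (2), then the constants $c_h(r-4)/(2r)$ satisfy (3). For large $r$, the minimax tunings are thus determined up to a factor close to two.
4. If $\sigma$ is unknown and $n>d$, use $\widehat\sigma^2=\|Y-X\widehat\beta^{\rm OLS}\|^2/(n-d+2)$ in (1). Then (4) holds with the sum multiplied by $(n-d)/(n-d+2)$.

## 4. Double Asymptotics

Dominance asks for a small penalty and selection for a large one. We now let the number and the dimensions of the blocks vary with $n$, and determine when the two demands are compatible. Fix $\kappa=1/C_{\min}\ge1$ and assume:

**(G)** $M_h=I_{d_h}$ for every $h$, and $M\succeq\kappa^{-1}I$.

Then $I\preceq\Sigma_h\preceq\kappa I$, so $d_h\le s_h\le\kappa d_h$. No bound is placed on the largest eigenvalue of $M$. We use the tuning
$$c_h=\theta\,d_h^{1/2}s_h^{\gamma/2},\qquad\theta\ge1.\tag{5}$$

### 4.1. Dominance for Large Blocks

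Our condition on the exponent is:

**(E)** either $\gamma\ge\max\{2,\ 4\kappa^2/e-1\}$ or $\gamma\ge\max\{90,\ \kappa/e+1\}$.

**Theorem 4.1.** *Assume (E). There are $\theta_0>1$ and $d^*<\infty$, depending only on $\kappa$ and $\gamma$, with the following property. For every design satisfying (G) and $d_{\min}\ge d^*$, and every $\theta\in[1,\theta_0]$, the tuning (5) gives*
$$\mathcal R(\beta^0)<d\qquad\text{for all }\beta^0\in\mathbb R^d .$$

**Remarks.**

1. The number of blocks is unrestricted, their dimensions may be very different, and $\beta^0$ need not be sparse. The constants $\theta_0$ and $d^*$ come from a compactness argument, and we have not computed them.
2. The first alternative in (E) is meant for moderate correlation. In the layout of Section 2.1 it allows $\gamma=2$ if $n_{\max}/n_{\min}\le1.4$, and $\gamma=5$ if $n_{\max}/n_{\min}\le2$. The second alternative is the sharp one for large $\kappa$.

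### 4.2. Sparsistency

Let $\widehat\beta^{\,o}$ be the least squares estimator in the true model $\mathcal H_0$. We assume:

**(S1)** $d_{\min}\to\infty$ and $\log|\mathcal H|=o(d_{\min})$;

**(S2)** $\displaystyle\eta_n:=\sum_{h\in\mathcal H_0}d_h\Big(\frac{\sigma^2d_h}{n\|\beta^0_h\|^2}\Big)^{\gamma}=o(d_{\min})$.

**Theorem 4.2.** *Fix $\gamma>0$ and $\theta>1$, and use the tuning (5). Under (G), (S1) and (S2), with probability tending to one,*
$$\widehat{\mathcal H}=\mathcal H_0\qquad\text{and}\qquad\|X(\widehat\beta-\widehat\beta^{\,o})\|^2\le C\sigma^2\eta_n,$$
*where $C$ depends only on $\kappa,\gamma,\theta$. If also (E) holds and $\theta\le\theta_0$, the same estimator dominates least squares for all large $n$.*

**Remarks.**

1. If $\eta_n\to0$, then $\sqrt n\|\widehat\beta-\widehat\beta^{\,o}\|/\sigma\to0$ in probability. The oracle property is then obtained without the explosion of the maximal risk that accompanies it in fixed dimension.
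2. For blocks of common dimension $k$, (S2) holds if $\min_{h\in\mathcal H_0}n\|\beta_h^0\|^2/(\sigma^2k)$ is of larger order than $|\mathcal H_0|^{1/\gamma}$. We do not claim that this signal condition is optimal. In Section 2.1, (S1) holds if $K=o(\min_jI_j)$.
3. The estimate $\widehat\sigma$ may replace $\sigma$ in Theorem 4.1 if we also require $n-d\ge d^*$, and in Theorem 4.2 if $n-d\to\infty$.

### 4.3. The Critical Exponent

Given $\kappa$ and $\gamma$, call a level $L>0$ *unavoidable* if there is a sequence of designs satisfying (G), with a fixed number of blocks of common dimension tending to infinity, on which the following holds. Every sequence of constants $\{c_h\}$ for which $\mathbb P(\widehat{\mathcal H}=\emptyset)\to1$ under $\beta^0=0$ has
$$\liminf\ \sup_{\beta^0}\mathcal R(\beta^0)/d>L .$$
These constants need not be of the form (5). For $\gamma\ge1$, put
$$\Lambda=\big(\kappa\,(\gamma-1)^{\gamma-1}\gamma^{-\gamma}\big)^{1/2},\qquad\text{with }0^0=1 .$$

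**Theorem 4.3.** *Let $\gamma\ge1$.*

1. *If $\gamma\le\kappa/e-1$, the level $L=1$ is unavoidable.*
2. *Every level $0<L<\Lambda-1$ is unavoidable.*
3. *Under (G), the tuning (5) with fixed $\theta$ has $\sup_{\beta^0}\mathcal R(\beta^0)/d\le1+\theta\Lambda+o(1)$ as $d_{\min}\to\infty$.*

**Remarks.**

1. Exponents $\gamma<1$ are excluded by Theorem 3.1. So, for $C_{\min}\le1/242$, minimaxity and sparsistency can be had together on all sequences of designs satisfying (G) and (S1) if $\gamma\ge 1/(eC_{\min})+1$, and they cannot if $\gamma\le1/(eC_{\min})-1$. For larger $C_{\min}$ our bounds are further apart.
2. Parts 2 and 3 identify the worst-case price of sparsistency, as a multiple of the least squares risk, to be $\Lambda$ within one unit. For the customary choice $\gamma=1$, this is $C_{\min}^{-1/2}$.

## 5. Proofs

Let $\mu$, $b$ and $x$ denote $\beta^0$, $\widehat\beta^{\rm OLS}$ and $\widehat\beta$ multiplied by $\sqrt n/\sigma$. Then $\xi=b-\mu\sim N_d(0,\Sigma)$. Write $\|y\|_M^2=y^\top My$ and
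$$R_h=\|b_h\|,\qquad w_h=c_hR_h^{-\gamma},\qquad g=b-x,\qquad z=Mg .$$
The vector $x$ minimizes $\frac12\|b-x\|_M^2+\sum_hw_h\|x_h\|$. In particular $\|g\|_M\le\|b\|_M$. It is characterized by the subgradient conditions
$$\|z_h\|\le w_h,\qquad z_h^\top x_h=w_h\|x_h\|\qquad(h\in\mathcal H).\tag{6}$$
With $z^0_h=w_hb_h/R_h$, these give
$$\|z_h-z_h^0\|\le2w_h\|g_h\|/R_h.\tag{7}$$
Indeed, if $x_h\ne0$, then $\big\|x_h/\|x_h\|-b_h/R_h\big\|\le2\|g_h\|/R_h$, and if $x_h=0$, then $\|g_h\|=R_h$.

We have $\mathcal R-d=\mathbb E\Delta$, where $\Delta=\|g\|_M^2-2z^\top\xi$. Since $\mu-x=g-\xi$, for every $\alpha\in[0,1]$,
$$\Delta=(1+\alpha)z^\top(\mu-x)-\alpha\|g\|_M^2-(1-\alpha)z^\top\xi.\tag{8}$$
The case $\alpha=1$ is the identity behind sharp oracle inequalities for convex penalties (Koltchinskii et al., 2011). The constant $1/e$ requires $\alpha$ close to zero.

Using $\widehat\sigma$ multiplies every $w_h$ by $Z=(\widehat\sigma/\sigma)^{1+\gamma}$, which is independent of $b$.

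**Proof of Theorem 3.1.** *Part 1.* Let $l=\|\Sigma\|$. By (8) with $\alpha=1$, we have $\Delta\le\sum_h\Delta_h$, where
$$\Delta_h=2z_h^\top(\mu_h-x_h)-\|g_h\|^2/l=2z_h^\top(g_h-\xi_h)-\|g_h\|^2/l .$$
Apply (6) to the first expression. In the second, apply (7) and maximize over $\|g_h\|$. This gives
$$\Delta_h+2\xi_h^\top z_h^0\le\min\big\{2w_h(\|\mu_h\|+\|\xi_h\|),\ \ l\,w_h^2(1+2\|\xi_h\|/R_h)^2\big\}.\tag{9}$$
Put $m=1+\|\mu_h\|$. The constants below do not depend on $\mu$ or on the $c_h$. Since $d_h\ge r>1+\gamma$, Stein's (1981) identity applies to $z_h^0$. Together with Jensen's inequality it yields
$$2\,\mathbb E\,\xi_h^\top z^0_h\ge2c_h\big(s_h-(1+\gamma)v_h\big)\mathbb ER_h^{-1-\gamma}\ge C_0c_hm^{-1-\gamma},\qquad C_0>0 .$$

Let $0<\varrho<1$. On $\{R_h\le\varrho\}$ we use the first bound in (9). There $\|\xi_h\|\le m$ and the density of $b_h$ is $O(m^{-2-\gamma})$, so this event contributes at most $C_1c_h\varrho^{d_h-\gamma}m^{-1-\gamma}$.

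On $\{R_h>\varrho\}$ we use the second bound. There $m\le(1+R_h)(1+\|\xi_h\|)\le2R_h(1+\|\xi_h\|)/\varrho$, so this event contributes at most $C_2(\varrho)c_h^2m^{-2\gamma}$. As $\gamma\ge1$,
$$\mathbb E\Delta_h\le c_hm^{-1-\gamma}\big(-C_0+C_1\varrho^{d_h-\gamma}+C_2(\varrho)c_h\big).$$
This is negative if first $\varrho$ and then $c_h$ are chosen small.

*Part 2.* Let $\mu=Na$, where every $a_h\ne0$ and $N\to\infty$. Put $f_h(y)=c_hy/\|y\|^{1+\gamma}$. On $\{\|\xi\|\le\sqrt N\}$ we have $R_h\asymp N$ and $\|g\|=O(N^{-\gamma})$. By (7) and Taylor's formula,
$$z_h=N^{-\gamma}f_h(a_h)+N^{-\gamma-1}Df_h(a_h)\xi_h+O\big(N^{-\gamma-2}\|\xi\|^2+N^{-2\gamma-1}\big).$$
The vector $\xi$ has mean zero on this event. The complement contributes an exponentially small amount to $\mathbb E\Delta$, because $|\Delta|\le C(N+\|\xi\|)^2$. Writing $f=(f_h(a_h))_h$ and using $\|g\|_M^2=z^\top\Sigma z$, we get
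$$\mathcal R-d=N^{-2\gamma}\big(f^\top\Sigma f+o(1)\big)-2N^{-\gamma-1}\Big(\sum_hc_h\frac{a_h^\top(s_hI-(1+\gamma)\Sigma_h)a_h}{\|a_h\|^{\gamma+3}}+o(1)\Big).$$

If $\gamma<1$, the first term is the leading one and it is positive.

If $\gamma>\max\{1,r-1\}$, the second term leads. It is positive when, in a block attaining $r$, we take $a_h$ to be a sufficiently short top eigenvector of $\Sigma_h$.

If $\gamma=1$, then
$$N^2(\mathcal R-d)\to f^\top\Sigma f-2\sum_hf_h^\top(s_hI-2\Sigma_h)f_h/c_h,$$
and $f$ ranges over a dense subset of $\mathbb R^d$. So minimaxity implies (2). Since $\Sigma$ is positive definite, (2) forces $r>2$. □

**Proof of Theorem 3.2.** The necessity of (2) has just been shown. Put $l_h=\tau(s_h-4v_h)/c_h$. By (3), $\|g\|_M^2\ge\sum_h\|g_h\|^2/l_h$. Hence (6) and (8) with $\alpha=1$ give
$$\Delta\le\sum_h\Big[2w_h(\|\mu_h\|-\|x_h\|)-\frac{(R_h-\|x_h\|)^2}{l_h}\Big]\le\sum_h\big[2w_h(\|\mu_h\|-R_h)+l_hw_h^2\big].$$
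By Lemma 6.1 with $q=2$, the $h$-th term on the right has expectation strictly less than $-(1-\tau)c_h(s_h-4v_h)\mathbb ER_h^{-2}$. Jensen's inequality gives (4).

For $\widehat\sigma$, the two parts of that term are multiplied by $Z$ and $Z^2$. Both have mean $(n-d)/(n-d+2)$. □

**Proof of Theorem 4.1.** Let $d_{\min}>\max\{\kappa,\gamma+1\}$ and $a=1-\kappa/d_{\min}$. In (8), bound the first term by (6), the second by $\|g\|_M^2\ge\kappa^{-1}\sum_h(R_h-\|x_h\|)^2$, and the expectation of the third by Lemma 6.2. Maximizing over $t=\|x_h\|/w_h$ in each block gives
$$\mathcal R-d\le\sum_h\mathbb E\Psi_h,\tag{10}$$
where
$$\begin{aligned}\Psi_h=\frac{\gamma\kappa w_h}{R_h}+\sup_{t\ge0}\Big\{&(1+\alpha)w_h(\|\mu_h\|-tw_h)-\frac\alpha\kappa(R_h-tw_h)^2\\&-\frac{(1-\alpha)a}2\Big[\frac{s_h}{\kappa+2t}+\frac{d_h}{(1+t/4)^2}\Big]\Big\}.\end{aligned}$$
The variable $\Psi_h$ depends on the data only through $R_h$. Take $\alpha$ from Lemma 6.3. It suffices to show that $\mathbb E\Psi_h<0$ in every block, for every $\mu_h$, once $d_{\min}$ is large and $\theta$ is close to one.

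Suppose not. Then there is a sequence of designs, blocks and means with $d_{\min}\to\infty$, $\theta\to1$ and $\mathbb E\Psi_h\ge0$. Put
$$B=\frac{\|\mu_h\|^2}{s_h},\quad V=\frac{s_h}{d_h},\quad\bar R=\sqrt{s_h(1+B)},\quad\bar w=\sqrt{d_h}\,(1+B)^{-\gamma/2},$$
so that $w_h=\theta\bar w(\bar R/R_h)^\gamma$. By Lemma 6.1, uniformly in $\mu_h$,
$$\mathbb E(\bar R/R_h)^q\to1\qquad\text{for each fixed }q\ge2.\tag{11}$$
The cases $q=2$ and $q=4$ show that $R_h/\bar R\to1$ in probability. Along a subsequence, $V\to V_*\in[1,\kappa]$ and $B\to B_*\in[0,\infty]$.

If $B_*=\infty$, we drop the square bracket and maximize over $t\in\mathbb R$ to obtain
$$\Psi_h\le-(1+\alpha)w_h(R_h-\|\mu_h\|)+\frac{\kappa}{\alpha}w_h^2+\frac{\gamma\kappa w_h}{R_h}.$$
Lemma 6.1 with $q=\gamma+1$, together with (11), gives
$$\mathbb E\Psi_h\le\frac{s_h\bar w}{\bar R}\Big(-\frac12+o(1)+\Big(\frac\kappa\alpha+o(1)\Big)\frac{\bar w\bar R}{s_h}\Big).$$
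This is eventually negative, because $\bar w\bar R/s_h\le(1+B)^{(1-\gamma)/2}\to0$.

If $B_*<\infty$, then $w_h/\sqrt{d_h}$ has a positive limit in probability. With probability tending to one, the supremum defining $\Psi_h$ is therefore attained in a fixed compact interval. It follows that
$$\Psi_h/d_h\to\sup_{t\ge0}F(B_*,V_*,t)\quad\text{in probability},$$
with $F$ as in Lemma 6.3. The limit is negative, since $F$ is continuous, negative, and tends to $-\infty$ with $t$. The positive part of $\Psi_h/d_h$ is at most $(2w_h\|\mu_h\|+\gamma\kappa w_h/R_h)/d_h$, which is bounded in $L^2$ by (11). Hence $\limsup\mathbb E\Psi_h/d_h<0$.

Both cases contradict $\mathbb E\Psi_h\geq0$. For $\widehat\sigma$, apply (10) conditionally on $Z$ and let also $n-d\to\infty$. Then $Z\to1$ in $L^2$, and both cases are unchanged. □

**Proof of Theorem 4.2.** We use the primal-dual witness argument of Wainwright (2009). Let $x^o=\sqrt n\,\widehat\beta^{\,o}/\sigma$ and $z^o=M(b-x^o)$. Then $z^o_{\mathcal H_0}=0$. The vectors $z_h^o$ and $x^o_h-\mu_h$ are centered Gaussian, with covariances at most $I$ and $\kappa I$ respectively.

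A vector $\zeta\sim N(0,\Omega)$ satisfies $\mathbb P(\|\zeta\|>\sqrt{\operatorname{tr}\Omega}+u\|\Omega\|^{1/2})\le e^{-u^2/2}$. By (S1) we can choose $u$ with $1+\log|\mathcal H|\ll u^2\ll d_{\min}$. So, with probability tending to one and uniformly in $h$,
$$\|\xi_h\|\le(1+o(1))\sqrt{s_h},\qquad\|z_h^o\|\le(1+o(1))\sqrt{d_h},\qquad\|x_h^o-\mu_h\|\le2\sqrt{\kappa d_h}.$$
We work on this event. For $h\notin\mathcal H_0$ we have $w_h\ge(\theta-o(1))\sqrt{d_h}$. Condition (S2) implies $\max_{h\in\mathcal H_0}d_h/\|\mu_h\|^2\to0$. Hence $R_h\ge\|\mu_h\|/2$ on $\mathcal H_0$, and
$$\sum_{h\in\mathcal H_0}w_h^2\le\theta^2(4\kappa)^\gamma\eta_n .$$

Let $\tilde x$ minimize the criterion among vectors supported on $\mathcal H_0$, and put $\delta=x^o-\tilde x$. For $h\in\mathcal H_0$, the subgradient conditions give $\|(M\delta)_h\|\le w_h$. By the Cauchy–Schwarz inequality and (G),
$$\|\delta\|_M^2\le\kappa\sum_{h\in\mathcal H_0}w_h^2\le C\eta_n=o(d_{\min}).$$
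For $h\notin\mathcal H_0$, since $M_h=I$ and $\theta>1$,
$$\|(M(b-\tilde x))_h\|\le\|z_h^o\|+\|\delta\|_M<w_h .$$
Thus $\tilde x$ satisfies (6), and $x=\tilde x$. Finally, for $h\in\mathcal H_0$,
$$\|x_h\|\ge\|\mu_h\|-2\sqrt{\kappa d_h}-\sqrt\kappa\|\delta\|_M>0 .$$
A factor $Z\to1$ in probability affects only the constant $C$. The last assertion is Theorem 4.1. □

**Proof of Theorem 4.3.** Let $\phi(y)=y(1+y)^{-\gamma}$, so that $\Lambda^2=\kappa\sup_{y>0}\phi(y)$. We first show that $L$ is unavoidable if
$$L^2+y<\kappa\phi(y)\qquad\text{for some }0<y\le L.\tag{12}$$
Note that (12) forces $\kappa>1$. Choose $L'>L$ satisfying (12) with the same $y$.

*The design.* Let $m$ be a large even integer. In $\mathbb R^m$, let $P_1$ and $P_2$ be the projections on $(1,\dots,1)$ and on $((-1)^h)_{h\le m}$. Put
$$\nu_2=\frac{L'}{\kappa y},\qquad\nu_1=m-\nu_2-\frac{m-2}\kappa,$$
$$M=\big(\nu_1P_1+\nu_2P_2+\kappa^{-1}(I-P_1-P_2)\big)\otimes I_k .$$
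This matrix satisfies (G) when $m$ is large. Moreover $\Sigma_h=\bar sI_k$, where $\bar s$ does not depend on $k$ and tends to $\kappa$ as $m\to\infty$. We keep $m$ fixed and let $k\to\infty$.

*The constraint on the tuning.* By (6), $x=0$ if and only if $\|(Mb)_h\|R_h^\gamma\le c_h$ for all $h$. When $\mu=0$, we have $\|(Mb)_h\|^2/k\to1$ and $R_h^2/k\to\bar s$ in probability. Consistency at $\mu=0$ therefore requires
$$c_h^2\ge(1-o(1))\,k\,(k\bar s)^\gamma\qquad\text{for every }h.$$

*The bad parameter.* Take $\mu_h=(-1)^hu$, where $u\in\mathbb R^k$ and $\|u\|^2=\kappa yk$. Then $\|\mu\|_M^2=L'd$ and
$$w_h^2/k\ge(1+\kappa y/\bar s)^{-\gamma}-o_P(1).$$
Let $\xi'=(P_1\otimes I_k)\xi$ and $\zeta=M(b-\xi')$. Then $\zeta_h\sim N_k(\nu_2\mu_h,(1-\nu_1/m)I)$, so in probability
$$\|\zeta_h\|^2/k\to L'^2/(\kappa y)+1-\nu_1/m .$$
As $m\to\infty$, the deterministic terms on the right of the last two displays tend to $(1+y)^{-\gamma}$ and $(L'^2+y)/(\kappa y)$. By (12), for $m$ large, $\|\zeta_h\|\le w_h$ for all $h$ with probability tending to one.

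On that event (6) gives $\zeta^\top x\le z^\top x$, that is, $\|x\|_M^2\le\xi'^\top Mx$. So $\|x\|_M^2\le\|\xi'\|_M^2$, which is a $\chi^2_k$ variable. As $d=mk$,
$$\liminf\mathcal R/d\ge(\sqrt{L'}-m^{-1/2})^2>L$$
for $m$ large. This proves the claim.

*Part 1.* Take $L=1$ and $y=1/\gamma$. Then $\kappa\phi(y)>\kappa/(e\gamma)\ge1+y$, which is (12).

*Part 2.* The function $\phi$ increases up to $y^*=1/(\gamma-1)\in(0,\infty]$. If $y^*\le L$, take $y=y^*$. Then $\kappa\phi(y)=\Lambda^2>(L+1)^2>L^2+y$. Otherwise take $y=L$. Since $L<y^*$, we have $\kappa(1+L)^{1-\gamma}\ge\Lambda^2$, and so $\kappa\phi(L)\ge\Lambda^2L/(1+L)>L^2+L$.

*Part 3.* Inequality (10) holds for any $\alpha\in[0,1]$ and does not use (E). With $\alpha=0$ we have $\Psi_h\le w_h\|\mu_h\|+\gamma\kappa w_h/R_h$. By (11), the second term has bounded expectation. The first has expectation at most
$$(1+o(1))\,\theta\bar w\|\mu_h\|=(1+o(1))\,\theta d_h\sqrt{V\phi(B)}\le(1+o(1))\,\theta\Lambda d_h .$$
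Summing over $h$ completes the proof. □

## 6. Appendix

**Lemma 6.1.** *Let $b\sim N_k(\mu,\Omega)$ with $\Omega$ positive definite, $s=\operatorname{tr}\Omega$ and $v\ge\|\Omega\|$. Put $R=\|b\|$ and $\bar R^2=s+\|\mu\|^2$. If $q\ge2$ and $s>2qv$, then*
$$\bar R^{-q}\le\mathbb ER^{-q}\le(\bar R^2-2qv)^{-q/2},\qquad\mathbb E\big[R^{1-q}(R-\|\mu\|)\big]>\tfrac12(s-2qv)\,\mathbb ER^{-q}.$$

**Proof of Lemma 6.1.** We may take $\Omega$ diagonal, with entries $\omega_i\le v$. The Laplace transform $\mathcal L(t)=\mathbb Ee^{-tR^2}$ satisfies
$$-\frac{\mathcal L'(t)}{\mathcal L(t)}=\sum_i\Big(\frac{\omega_i}{1+2t\omega_i}+\frac{\mu_i^2}{(1+2t\omega_i)^2}\Big)\ge\frac{\bar R^2+2vst}{(1+2vt)^2}.$$
Multiply by $(1+4vt+4v^2t^2)\,t^{q/2-1}\mathcal L(t)$ and integrate over $(0,\infty)$, treating the terms with $4vt$ and $4v^2t^2$ by parts. There are no boundary terms, because $\mathcal L(t)=O(t^{-k/2})$ and $k\ge s/v>q+2$. We obtain
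$$-\int t^{q/2-1}\mathcal L'\ge(\bar R^2-2qv)\int t^{q/2-1}\mathcal L+2v\big(s-(q+2)v\big)\int t^{q/2}\mathcal L .$$
The last term is non-negative. Dividing by $\Gamma(q/2)$ gives
$$\mathbb ER^{2-q}\ge(\bar R^2-2qv)\,\mathbb ER^{-q}.\tag{13}$$
Jensen's inequality gives $\mathbb ER^{-q}\ge\bar R^{-q}$ and $\mathbb ER^{2-q}\le(\mathbb ER^{-q})^{1-2/q}$, which with (13) proves the first claim. The second follows from (13), because $R-\|\mu\|>(R^2-\|\mu\|^2)/(2R)$ almost surely. □

**Lemma 6.2.** *Assume (G) and $d_{\min}>\max\{\kappa,\gamma+1\}$. With $t_h=\|x_h\|/w_h$ and $a=1-\kappa/d_{\min}$,*
$$\mathbb E\,z^\top\xi\ge\sum_h\mathbb E\Big\{\frac a2\Big[\frac{s_h}{\kappa+2t_h}+\frac{d_h}{(1+t_h/4)^2}\Big]-\frac{\gamma\kappa w_h}{R_h}\Big\}.$$

**Proof of Lemma 6.2.** *Step 1: Stein's identity.* Let $x$ and $x'$ be the solutions for the inputs $(b,w)$ and $(b',w')$. Monotonicity of the subdifferential of the norm gives
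$$\|x-x'\|_M^2\le(b-b')^\top M(x-x')+\|w-w'\|\,\|x-x'\|,$$
so $x$ is a Lipschitz function of $(b,w)$. As a function of $b$, the vector $g$ is therefore locally Lipschitz off the subspaces $\{b_h=0\}$. These have codimension at least two, so almost every line parallel to an axis misses them. The derivative of $g$ is $O(1+\sum_hR_h^{-1-\gamma})$, which is integrable, and $\|g\|_M\le\|b\|_M$. Integration by parts gives $\mathbb E\,z^\top\xi=\mathbb E\operatorname{div}g$.

*Step 2: the divergence.* The derivative below is the one behind the degrees-of-freedom formulas of Vaiter et al. (2013) and Bernardi et al. (2025). Let $A=\{h:x_h\ne0\}$ and $u_h=x_h/\|x_h\|$ for $h\in A$. The derivative of $x_h$ vanishes almost everywhere on $\{x_h=0\}$. Differentiating the equations $z_h=w_hu_h$, $h\in A$, we find almost everywhere
$$\frac{\partial x_A}{\partial b_A}=(M_A+J)^{-1}\Big(M_A+\gamma\operatorname{diag}\Big(\frac{w_hu_hb_h^\top}{R_h^2}\Big)\Big),\qquad J=\operatorname{diag}\Big(\frac{I-u_hu_h^\top}{t_h}\Big).$$
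Since $(M_A+J)^{-1}\preceq\kappa I$,
$$\operatorname{div}g\ge d-\operatorname{tr}\big(I+M_A^{-1/2}JM_A^{-1/2}\big)^{-1}-\gamma\kappa\sum_hw_h/R_h.\tag{14}$$

Let $T=\operatorname{diag}(t_hI)$ over all blocks, and put $W=T^{1/2}MT^{1/2}$ and $G=\operatorname{tr}(I+W)^{-1}$. If $J$ were replaced by $T_A^{-1}$, the trace in (14) would equal $d-G$. This replacement adds the matrices $y_hy_h^\top$ inside the inverse, where $y_h=M_A^{-1/2}u_h/\sqrt{t_h}$ and $u_h$ is padded with zeros. Note that $\|y_h\|^2\le\kappa/t_h$.

For any $S\succeq I$, the Sherman–Morrison formula gives
$$\operatorname{tr}S^{-1}-\operatorname{tr}(S+yy^\top)^{-1}=\frac{y^\top S^{-2}y}{1+y^\top S^{-1}y}\le\frac{\|y\|^2}{1+\|y\|^2}.$$
Adding the $y_hy_h^\top$ one at a time, we conclude that
$$\operatorname{div}g\ge G-\sum_h\frac\kappa{\kappa+t_h}-\gamma\kappa\sum_h\frac{w_h}{R_h}.\tag{15}$$

*Step 3: separating the blocks.* For $p>0$, the bound $\Sigma\preceq\kappa I$ gives
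$$\operatorname{tr}(I+pW)^{-1}=\operatorname{tr}\big[\Sigma(\Sigma+pT)^{-1}\big]\ge\sum_h\frac{s_h}{\kappa+pt_h}.\tag{16}$$
Taking $p=1$ and using $s_h\ge d_{\min}$, the first two terms on the right of (15) total at least $aG$.

Next, for $\lambda\ge0$,
$$\frac2{1+\lambda}\ge\frac1{1+2\lambda}+\frac1{(1+\lambda/4)^2},$$
because clearing denominators reduces this to $\lambda(3\lambda^2-7\lambda+8)\ge0$. Hence
$$2G\ge\operatorname{tr}(I+2W)^{-1}+\operatorname{tr}(I+W/4)^{-2}.$$
The first trace is bounded below by (16). The diagonal blocks of $W$ are $t_hI$, so by Jensen's inequality the second trace is at least $\sum_hd_h(1+t_h/4)^{-2}$. Inserting these bounds in (15) proves the lemma. □

**Lemma 6.3.** *Under (E) there is $\alpha\in(0,1]$ such that, for all $B\ge0$, $V\ge1$ and $t\ge0$, with $\omega=(1+B)^{-\gamma/2}$,*
$$\begin{aligned}F(B,V,t):={}&(1+\alpha)\omega\big(\sqrt{VB}-t\omega\big)-\frac\alpha\kappa\big(\sqrt{V(1+B)}-t\omega\big)^2\\&-\frac{1-\alpha}2\Big[\frac V{\kappa+2t}+\frac1{(1+t/4)^2}\Big]<0 .\end{aligned}$$

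**Proof of Lemma 6.3.** *First alternative of (E).* Take $\alpha=1$. Put $p=\sqrt{B/(1+B)}$ and $y=t\omega/\sqrt{V(1+B)}$. As $V\ge1$, it suffices to show
$$2\kappa(1-p^2)^{(\gamma+1)/2}(p-y)<(1-y)^2 .$$
This is clear if $y\ge p$. Otherwise let $q=(p-y)/(1-y)\in(0,p]$. The inequality becomes
$$2\kappa\,q(1-q)\,(1+p)(1-p^2)^{(\gamma-1)/2}<1 .$$
For $p\le1/2$, we have $q(1-q)\le p(1-p)$, so the left side is at most
$$2\kappa p(1-p^2)^{(\gamma+1)/2}<2\kappa pe^{-(\gamma+1)p^2/2}\le\frac{2\kappa}{\sqrt{e(\gamma+1)}}\le1 .$$
For $p\ge1/2$, we have $q(1-q)\le1/4$. The function $(1+p)(1-p^2)^{(\gamma-1)/2}$ decreases for $p\ge1/\gamma$, and $\gamma\ge2$. So the bound obtained at $p=1/2$ applies.

*Second alternative of (E).* Since $F$ increases with $\kappa$, we may assume $\kappa=e(\gamma-1)$. Define $\alpha$ by
$$Q:=\frac{1+\alpha}{1-\alpha}=e^{1/(4\gamma)} .$$

Suppose that $B\le0.3$. We drop the second term of $F$ and use
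$$2Q\omega\sqrt{VB}\le\frac V{\kappa+2t}+Q^2\omega^2B(\kappa+2t).$$
It remains to show that
$$Q^2\omega^2\big[\kappa B-2t(Q^{-1}-B)\big]<(1+t/4)^{-2}.\tag{17}$$
As $\gamma\ge90$, we have $Q^{-1}-B>0.69>e/4$. So the bracket in (17) is at most $e[(\gamma-1)B-t/2]$. Differentiation in $B$ gives
$$\max_{B\ge0}\frac{(\gamma-1)B-t/2}{(1+B)^\gamma}=\Big(1-\frac1\gamma\Big)^\gamma\Big(1+\frac t{2(\gamma-1)}\Big)^{-(\gamma-1)}.$$
The first factor is less than $e^{-1-1/(2\gamma)}=1/(eQ^2)$. The second is at most $(1+t/4)^{-2}$, because $\gamma-1\ge2$. This proves (17).

Suppose that $B\ge0.3$. We drop the third term of $F$, maximize over $t\in\mathbb R$, and use $\sqrt{1+B}-\sqrt B\ge1/(2\sqrt{1+B})$. This gives
$$F\le\frac{(1+\alpha)\omega}{2\sqrt{1+B}}\Big[-1+\frac{1+\alpha}{2\alpha}\,\kappa\,(1+B)^{-(\gamma-1)/2}\Big].$$
Here $(1+\alpha)/(2\alpha)=Q/(Q-1)\le4\gamma+1$. So $F<0$ provided that
$$e(\gamma-1)(4\gamma+1)<1.3^{(\gamma-1)/2}.$$
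At $\gamma=90$, the left side is below $9\cdot10^4$ and the right side is above $10^5$. For $\gamma\ge90$, their logarithmic derivatives are below $0.03$ and above $0.13$ respectively. The inequality therefore holds for all $\gamma\ge90$. □

## References

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning, *Journal of Machine Learning Research*, 9, 1179–1225.

Bernardi, M., Canale, A. and Stefanucci, M. (2025). Degrees of freedom in penalized regression: model selection with adaptive penalties, arXiv:2511.21595.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution, *Annals of Statistics*, 3, 209–218.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *Annals of Statistics*, 27, 898–924.

George, E. I. (1986). Minimax multiple shrinkage estimation, *Annals of Statistics*, 14, 188–205.

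Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Annals of Statistics*, 39, 2302–2329.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator, *Journal of Econometrics*, 142, 201–211.

Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity, arXiv:1402.0302.

Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group lasso estimator for linear models, *Electronic Journal of Statistics*, 2, 605–633.

Sardy, S. (2012). Smooth blockwise iterative thresholding: a smooth fixed point estimator based on the likelihood's block gradient, *Journal of the American Statistical Association*, 107, 800–813.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Annals of Statistics*, 9, 1135–1151.

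Vaiter, S., Deledalle, C., Peyré, G., Fadili, J. and Dossal, C. (2013). The degrees of freedom of the Group Lasso for a general design, arXiv:1212.6478.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, 55, 2183–2202.

Wang, H. and Leng, C. (2008). A note on adaptive group lasso, *Computational Statistics and Data Analysis*, 52, 5277–5286.

Wei, F. and Huang, J. (2010). Consistent group selection in high-dimensional linear regression, *Bernoulli*, 16, 1369–1384.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation, *Biometrika*, 92, 937–950.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables, *Journal of the Royal Statistical Society*, Series B, 68, 49–67.

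Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis, *Annals of Statistics*, 33, 101–125.

Zou, H. (2006). The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, 101, 1418–1429.
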